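\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}^\psi}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ts}{\theta^\star}
\newcommand{\tn}{\hat\theta_n}
\newcommand{\re}{\rho_\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KLUCB}{\texttt{KL-ucb}}
\newcommand{\KLUCBp}{\texttt{KL-ucb+}}

\begin{document}

\begin{center}
{\Large\bf Boundary Crossing for Exponential Families\\[1mm]
by a Projected Gaussian Mixture}

\medskip
Claude. Autonomous unpublished manuscript
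\end{center}

We give a short proof of the finite-time boundary crossing theorem of
\citet{Ma17} for exponential families of dimension $K$. We mix likelihood ratios
over a Gaussian prior that has been projected onto the parameter set. Projection
can only bring a parameter closer to the empirical one, so the boundary of the
set costs nothing, and the probabilistic part of the argument reduces to one
Gaussian integral and Ville's inequality. We recover the exponents and the
polynomial factor of the original theorem. Once the sufficient statistic is
normalized, our constant is no larger than the original one, and it also has an
explicit bound that involves no covering by cones. The statement printed in 2017
needs four small corrections, and we show by example that each is necessary.

\section{Bandit setup and notations}

In a stochastic multi-armed bandit, a player repeatedly chooses one of finitely
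many arms and receives an independent reward from the unknown law of that arm.
The aim is to play an arm $a^\star$ with the largest mean $\mu^\star$ as often as
possible; see \citet{Ca13} for background. Only this arm matters below. Its
successive rewards $X_1,X_2,\dots$ are i.i.d.\ real random variables, and $\Pr$
denotes their joint law. All norms are Euclidean.

\section{Boundary crossing probabilities and the \KLUCB\ strategies}

Suppose that an arm has been pulled $n$ times by round $t$. The \KLUCB\ strategy
scores it by the largest mean among the laws of the model that are within
Kullback-Leibler divergence $f(t)/n$ of the fitted law, where $f$ is a
non-decreasing threshold function. The \KLUCBp\ strategy uses $f(t/n)/n$ instead.
Let $\cK_n$ be the smallest divergence from the fitted law of $a^\star$ to a law
with mean above $\mu^\star-\epsilon$. The score of $a^\star$ can drop to
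$\mu^\star-\epsilon$ only if $n\cK_n$ reaches the threshold for some $n\le t$.
The probability that this happens is the \emph{boundary crossing probability}.

\paragraph{High-level overview of the contribution}
Informally, Maillard's theorem says that a crossing at a sample size of order $n$
has probability at most of order
\[
 f(t/n)^{K/2}\exp\Big(-f(t/n)-c\sqrt{nf(t/n)}-c'n\Big),
\]
where $c$ and $c'$ are explicit and reflect the margin $\epsilon$. We prove this
as Theorem~\ref{thm:main}. Section~\ref{sec:expo} collects elementary facts, and
Section~\ref{sec:results} discusses earlier work and states the results.
Section~\ref{sec:proof} contains the whole proof of the theorem.
Section~\ref{sec:tuning} treats logarithmic thresholds.

\section{Exponential families and their properties}\label{sec:expo}

Given a measure $\nu_0$ on $\mathcal X\subset\R$ and a statistic
$F:\mathcal X\to\R^K$, let
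\[
 \nu_\theta(dx)=e^{\ip{\theta}{F(x)}-\psi(\theta)}\nu_0(dx),\qquad
 \psi(\theta)=\log\int e^{\ip{\theta}{F(x)}}\nu_0(dx).
\]
We write $\mu_\theta$ for the mean of $\nu_\theta$, assumed finite. The $X_j$
have law $\nu_{\ts}$, so that $\mu^\star=\mu_{\ts}$.

We keep the standing assumptions of \citet[Section~3]{Ma17}. Let $\Theta_I$ be
the set on which $\nabla^2\psi$ is finite and positive definite. Fix a convex set
$\Theta\ni\ts$ and a number $0<\rho<d(\Theta,\R^K\setminus\Theta_I)$, and let
$\Theta_\rho$ be the open $\rho$-neighborhood of $\Theta$. Its closure
$\overline\Theta_\rho$ is a convex, possibly unbounded, subset of the interior of
$\Theta_I$. Let $v=v_\rho>0$ and $V=V_\rho<\infty$ be the infimum and the
supremum of the eigenvalues of $\nabla^2\psi$ on $\Theta_\rho$, and put
$\kappa=V/v$.

\subsection{Bregman divergence and likelihood ratios}

The Kullback-Leibler divergence from $\nu_\theta$ to $\nu_{\theta'}$ is
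$\B(\theta,\theta')=\psi(\theta')-\psi(\theta)
-\ip{\theta'-\theta}{\nabla\psi(\theta)}$. For
$\theta,\theta'\in\overline\Theta_\rho$, Taylor's formula gives
\begin{gather}
 \tfrac v2\norm{\theta-\theta'}^2\le\B(\theta,\theta')
 \le\tfrac V2\norm{\theta-\theta'}^2,\label{eq:quad}\\
 \ip{\theta-\theta'}{\nabla\psi(\theta)-\nabla\psi(\theta')}
 \ge v\norm{\theta-\theta'}^2,\quad\text{hence}\quad
 \norm{\nabla\psi(\theta)-\nabla\psi(\theta')}\ge v\norm{\theta-\theta'}.
 \label{eq:mono}
\end{gather}
Let $\hat F_n=\frac1n\sum_{j\le n}F(X_j)$. The notation $\tn\in\Theta_\rho$ means
that $\nabla\psi(\tn)=\hat F_n$ for a point $\tn$ of $\Theta_\rho$, which is then
unique. The log-likelihood ratio of $\theta$ against $\ts$ is
\[
 \ell_n(\theta)=n\big(\ip{\theta-\ts}{\hat F_n}-\psi(\theta)+\psi(\ts)\big).
\]
Expanding the definition of $\B$ gives two other expressions for it, valid when
$\tn\in\Theta_\rho$ and $\theta\in\overline\Theta_\rho$:
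\begin{align}
 \ell_n(\theta)&=\ell_n(\tn)-n\B(\tn,\theta),\label{eq:top}\\
 \ell_n(\theta)&=n\B(\theta,\ts)+n\ip{\theta-\ts}{\hat F_n-\nabla\psi(\theta)}.
 \label{eq:shift}
\end{align}

\subsection{Margin and cones}

For $\epsilon>0$, define
\[
 \cK_n=\inf\{\B(\tn,\theta):\mu_\theta>\mu^\star-\epsilon\},\qquad
 \re=\inf\{\norm{\theta'-\theta}:\mu_{\theta'}=\mu^\star-\epsilon,\
 \mu_\theta=\mu^\star\}.
\]
Maillard writes
$\cK_{a^\star}(\Pi_{a^\star}(\hat\nu_{a^\star,n}),\mu^\star-\epsilon)$ for
$\cK_n$. We use only the following property of this quantity:
\begin{equation}\label{eq:margin}
 \cK_n\le\B(\tn,\theta)\qquad\text{for all }\theta\in\Theta_\rho
 \text{ with }\norm{\theta-\ts}\le\re .
\end{equation}
This is clear for $\theta=\ts$. Otherwise, the mean is continuous along the
segment $[\ts,\theta)$ by dominated convergence, and it never equals
$\mu^\star-\epsilon$ there. It thus stays above that value, and
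\eqref{eq:margin} follows by continuity of $\B(\tn,\cdot)$. Taking $\theta=\tn$
shows that
\begin{equation}\label{eq:outside}
 \tn\in\Theta_\rho\ \text{ and }\ \cK_n>0
 \quad\Longrightarrow\quad\norm{\tn-\ts}>\re .
\end{equation}
In particular no crossing occurs if $\re=\infty$, and we assume $\re<\infty$.

The next definition serves only to compare our constant with Maillard's.

\begin{definition}[Cone-covering number]
Let $p,\eta\in[0,1]$. For $\theta\in\Theta_\rho\setminus\{\ts\}$, put
$u_\theta=(\theta-\ts)/\norm{\theta-\ts}$ and\footnote{The cones open away from
$\ts$, which is the orientation used in Sections~5.2--5.4 of \citet{Ma17}.}
\[
 \cC_p(\theta)=\big\{y\in\R^K:\ip{u_\theta}{y-\nabla\psi(\theta)}
 \ge p\norm{y-\nabla\psi(\theta)}\big\}.
\]
Then $C_{p,\eta,K}\le\infty$ is the least number of cones $\cC_p(\theta_c)$, with
$\theta_c\in\Theta_\rho$ and $\norm{\theta_c-\ts}>\eta\re$, needed to cover
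$\{\nabla\psi(\theta):\theta\in\Theta_\rho,\ \norm{\theta-\ts}>\re\}$.
\end{definition}

\section{Boundary crossing in dimension $K$}\label{sec:results}

Fix an integer $t\ge2$ and a non-decreasing function $f:[1,\infty)\to(0,\infty)$.
(A threshold that is not positive is always crossed.) We study the events
\[
 E_n=\big\{\tn\in\Theta_\rho\ \text{ and }\ \cK_n\ge f(t/n)/n\big\},
 \qquad 1\le n\le t .
\]
For $b>1$, $p,\eta\in[0,1]$ and $q\in(1/t,1]$, set
\[
 I_t=\lceil\log_b(qt)\rceil,\qquad n_i=b^i\ \ (0\le i<I_t),\qquad n_{I_t}=t+1,
 \qquad\alpha=\eta\sqrt{v/2},\qquad\chi=p\eta\sqrt{2v^2/V}.
\]
The condition $q>1/t$ only says that there is at least one block
$[n_i,n_{i+1})$.

\subsection{Previous work}

\citet{Ca13} give finite-time bounds for the threshold $f(t)$, for canonical
families of dimension one and for finitely supported laws. \citet{La88} treats
the threshold $f(t/n)$ in dimension $K$, asymptotically and with $\hat F_n$
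confined to a cone. Maillard removes these two limitations. His main theorem
\citep[Theorem~3]{Ma17} asserts that, if $f(t/n)/n$ is non-increasing and
$nf(t/n)$ is non-decreasing in $n$, then
\begin{equation}\label{eq:printed}
 \Pr\Big\{\bigcup_{n\le t}E_n\Big\}\le C_{\rm M}\sum_{i=0}^{I_t-1}
 \exp\Big(-n_i\re^2\alpha^2-\re\chi\sqrt{n_if(t/n_i)}
 -f\big(\tfrac t{n_{i+1}-1}\big)\Big)f\big(\tfrac t{n_{i+1}-1}\big)^{K/2}.
\end{equation}
Here, with $\omega_p=\int_p^1(1-z^2)^{(K-2)/2}dz$ for $K\ge2$ and $\omega_p=1$
for $K=1$,
\[
 C_{\rm M}=C_{p,\eta,K}\bigg(\frac{2\,\omega_p}{\omega_{\max\{p,2/\sqrt5\}}}
 \max\Big\{\frac{2bV^4}{p\rho^2v^6},\frac{V^3}{v^4},
 \frac{b^2V^5}{pv^6(\frac12+\frac1K)}\Big\}^{K/2}+1\bigg).
\]

We know of no other proof of this theorem. Later work has produced time-uniform
bounds on the deviation of an estimate from $\ts$: see \citet{KK21} for
one-dimensional families, \citet{Ch23} and \citet{Jo23} in dimension $K$, and
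\citet{Cl25} for generalized linear models. At a fixed sample size, \citet{Gr24}
bound the probability that $\hat F_n$ leaves a neighborhood of its expectation.

\subsection{Main results}

\begin{theorem}[Boundary crossing]\label{thm:main}
Assume that $n\mapsto nf(t/n)$ is non-decreasing on $[1,t]$. Let $b>1$,
$p,\eta\in[0,1]$ and $q\in(1/t,1]$. Let $m_i=\lceil n_{i+1}\rceil-1$ be the last
integer before $n_{i+1}$, and let $f_i=f(t/m_i)$. Then
\[
 \Pr\Big\{\bigcup_{n\le t}E_n\Big\}\le C^\star\sum_{i=0}^{I_t-1}w_i
 \exp\Big(-n_i\re^2\alpha^2-\re\chi\sqrt{n_if(t/n_i)}-f_i\Big)
 \max\{f_i,1\}^{K/2},
\]
where $w_i=1$ except that $w_{I_t-1}=q^{-K/2}$, and
\[
 C^\star=c_K\,(b\kappa)^{K/2}\min\big\{C_{p,\eta,K},\,(1-\eta)^{-K/2}\big\},
 \qquad c_1=\sqrt{2e},\qquad c_K=e\ \text{ for }K\ge2 .
\]
\end{theorem}

\begin{remark}[The constant]\label{rem:const}
Replacing $F$ by $sF$ and $\theta$ by $\theta/s$ leaves the model and both sides
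of Theorem~\ref{thm:main} unchanged, while $v$ and $V$ are multiplied by $s^2$.
One may therefore normalize $F$ so that $v\le1$, and then
$C^\star\le C_{\rm M}$. Indeed $V^5/v^6\ge\kappa^2$ in that case. Keeping the
third entry of the maximum and using $2z^2+1\ge\sqrt8\,z$, we get
\[
 C_{\rm M}\ge C_{p,\eta,K}\sqrt8\,\big(\tfrac{2K}{K+2}\big)^{K/4}(b\kappa)^{K/2}.
\]
The factor $\sqrt8\,(\frac{2K}{K+2})^{K/4}$ exceeds $2.5>\sqrt{2e}$ for $K=1$,
and is at least $\sqrt8>e$ for $K\ge2$.
\end{remark}

\begin{remark}[The printed statement]\label{rem:printed}
Theorem~\ref{thm:main} thus implies \eqref{eq:printed} exactly as written when
\[
 \text{(i) } f\ge1,\qquad\text{(ii) } q=1,\qquad\text{(iii) } v\le1,\qquad
 \text{(iv) $b$ is an integer}.
\]
Inequality \eqref{eq:printed} becomes false if any one of these four conditions
is dropped (Appendix~\ref{app}). Theorem~\ref{thm:main} assumes none of them. It
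covers the other cases through, respectively, the maximum with $1$, the weight of
the last block, a scale-invariant constant, and the rounding in $m_i$.
\end{remark}

\begin{remark}\label{rem:nomono}
Without the assumption on $nf(t/n)$, the same proof gives the theorem with
$\sqrt{n_if_i}$ in place of $\sqrt{n_if(t/n_i)}$.
\end{remark}

The rates that are relevant to \KLUCB\ and \KLUCBp\ follow by summing the series.

\begin{corollary}[Threshold $f(t)$]\label{cor:one}
Let $x\ge1$, for instance $x=\log t+\xi\log\log t$. If
$\chi_\epsilon=\re\chi>0$, then, with $b=4$ in $C^\star$,
\[
 \Pr\big\{\exists n\le t:\tn\in\Theta_\rho,\ n\cK_n\ge x\big\}\le
 C^\star\,\frac{1+\chi_\epsilon}{\chi_\epsilon}\,
 x^{K/2}e^{-x-\chi_\epsilon\sqrt x}.
\]
\end{corollary}

\begin{corollary}[Threshold $f(t/n)$]\label{cor:two}
Suppose that $f(x)=\log x+\xi\log\log x$ for $x\ge e$, with $\xi\ge0$. There is a
constant $C$, depending only on $K,\xi,v,V$, such that whenever
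$T=t\re^2\ge64$,
\[
 \Pr\Big\{\bigcup_{n\le t}E_n\Big\}\le\frac CT(\log T)^{K/2-\xi-1}.
\]
\end{corollary}

The first is Maillard's Corollary~1, with $C^\star$ as its constant. The second
has the rate of his Corollary~2, whose numerical constants we do not track.

\paragraph{Discussion of the proof technique}
After peeling, the proof in \citet{Ma17} covers the space with cones and changes
measure to the apex of each. It then splits the event according to the distance
from $\hat F_n$ to the apex. The near part is handled by a uniform mixture over a
sector of the cone, which requires a study of sub-cones, their extremal points
and their Gaussian volumes. The far part needs a separate concentration
inequality, whose tilting parameter has to stay inside $\Theta_\rho$. The
splitting radius is tuned at the end.

\noindent-\textbf{Gaussian mixture.}
A Gaussian prior handles all distances at once, so we need neither the splitting
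nor the concentration inequality. Such mixtures are classical \citep{Ro70}.
Tuning the prior to each block so that the mixture dominates a fractional power
of the maximized likelihood ratio is the method of \citet{KK21}, and
Lemma~\ref{lem:mixture} is closest to their computation for Gaussian arms.
\citet{KN04} combine a Gaussian prior with a bound on the Hessian.

\noindent-\textbf{Projection.}
A Gaussian prior charges parameters outside $\Theta_\rho$, where the Hessian is
not controlled and $\psi$ may be infinite. Truncating the prior would bring the
shape of $\Theta_\rho$ back into the integral. Projecting it keeps the integral
over all of $\R^K$, and no volume has to be estimated. The contraction property
of projections is a standard tool in online convex optimization
\citep{Zi03,CO18}. Applying it to the prior is the step that we have not seen
elsewhere.

\noindent-\textbf{Shift.}
The idea of using the margin by moving from $\ts$ to a nearby parameter is due to
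\citet{La88}, and Lemma~\ref{lem:shift} is a variant of the computation in
\citet[Section~5.2]{Ma17}. We use it as a deterministic inequality. The shifted
parameter may then depend on the data, which is why the covering can be dropped.

\section{Analysis of boundary crossing: proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We prove a maximal inequality in Section~\ref{sub:mixture} and a deterministic
consequence of $E_n$ in Section~\ref{sub:shift}, and we combine them in
Section~\ref{sub:combine}. The only outside result we use is the inequality of
\citet{Vi39}: a non-negative martingale $(M_n)$ with mean one satisfies
$\Pr\{\exists n:M_n\ge a\}\le1/a$ for every $a>0$.

\subsection{The projected Gaussian mixture}\label{sub:mixture}

\begin{lemma}[Maximal inequality]\label{lem:mixture}
For all $\theta_0\in\Theta_\rho$, $k>0$, $\beta\ge1$, $\lambda\in(0,1]$ and
$x,y\in\R$,
\[
 \Pr\Big\{\exists n\in[k,\beta k]:\ \tn\in\Theta_\rho,\
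 n\B(\tn,\theta_0)\ge x,\ \ell_n(\theta_0)\ge y\Big\}
 \le\Big(\frac{\beta\kappa}\lambda\Big)^{K/2}e^{-(1-\lambda)x-y}.
\]
\end{lemma}

\begin{proof}
Define $\sigma\ge0$ by $1+kV\sigma^2=\kappa/\lambda$. Let
$Z\sim\mathcal N(\theta_0,\sigma^2I_K)$, let $\Pi$ be the Euclidean projection
onto $\overline\Theta_\rho$, and put
\[
 M_n=\mathbb E_Z\big[e^{\ell_n(\Pi Z)}\big],
\]
where only $Z$ is integrated. For each $\theta\in\overline\Theta_\rho$, the ratio
$e^{\ell_n(\theta)}$ is a product of $n$ i.i.d.\ positive factors with mean one.
By Tonelli's theorem, $(M_n)$ is a non-negative martingale with mean one.

Suppose that $n\in[k,\beta k]$ and $\tn\in\Theta_\rho$. Since
$\overline\Theta_\rho$ is convex, $\norm{\Pi Z-\tn}\le\norm{Z-\tn}$. Write
$d_n=1+nV\sigma^2$. By \eqref{eq:top}, \eqref{eq:quad} and a Gaussian integral,
\[
 M_n\ge e^{\ell_n(\tn)}\,
 \mathbb E_Z\exp\Big(-\frac{nV}2\norm{Z-\tn}^2\Big)
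 =d_n^{-K/2}\exp\Big(\ell_n(\tn)-\frac{nV}{2d_n}\norm{\tn-\theta_0}^2\Big).
\]
We have $\kappa/\lambda\le d_n\le\beta\kappa/\lambda$. In particular
$V/d_n\le\lambda v$, so by \eqref{eq:quad} the term subtracted in the exponent is
at most $\lambda n\B(\tn,\theta_0)$. Using \eqref{eq:top} at $\theta_0$, we obtain
\[
 M_n\ge\Big(\frac{\beta\kappa}\lambda\Big)^{-K/2}
 \exp\Big(\ell_n(\theta_0)+(1-\lambda)\,n\B(\tn,\theta_0)\Big).
\]
The lemma follows from Ville's inequality.
\end{proof}

\subsection{Shifting the parameter}\label{sub:shift}

Let
\[
 g_{p,\eta}(n)=n\re^2\alpha^2+\re\chi\sqrt{nf(t/n)}
 =\frac{nv}2(\eta\re)^2+pv\,\eta\re\sqrt{2nf(t/n)/V}.
\]

\begin{lemma}[Shift]\label{lem:shift}
Suppose that $E_n$ holds and that $\hat F_n\in\cC_p(\theta)$, where
$\theta\in\Theta_\rho$ and $\norm{\theta-\ts}>\eta\re$. Then the point
$\theta^\circ=\ts+\eta\re u_\theta$ belongs to $\Theta_\rho$ and satisfies
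\[
 n\B(\tn,\theta^\circ)\ge f(t/n)\qquad\text{and}\qquad
 \ell_n(\theta^\circ)\ge g_{p,\eta}(n).
\]
\end{lemma}

\begin{proof}
The point $\theta^\circ$ lies on the segment $[\ts,\theta]\subset\Theta_\rho$,
within distance $\re$ of $\ts$. So \eqref{eq:margin} gives the first inequality,
and then \eqref{eq:quad} gives $\norm{\tn-\theta^\circ}\ge\sqrt{2f(t/n)/(nV)}$.
Since $\theta-\theta^\circ$ is a positive multiple of $u_\theta$, the cone
condition and \eqref{eq:mono} yield
\begin{align*}
 \ip{u_\theta}{\hat F_n-\nabla\psi(\theta^\circ)}
 &=\ip{u_\theta}{\hat F_n-\nabla\psi(\theta)}
  +\ip{u_\theta}{\nabla\psi(\theta)-\nabla\psi(\theta^\circ)}\\
 &\ge pv\norm{\tn-\theta}+v\norm{\theta-\theta^\circ}
 \ \ge\ pv\norm{\tn-\theta^\circ}.
\end{align*}
Inserting this and $\B(\theta^\circ,\ts)\ge\frac v2(\eta\re)^2$ into
\eqref{eq:shift} gives the second inequality.
\end{proof}

\subsection{Combining the two steps}\label{sub:combine}

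Fix $i<I_t$, and let $A_i$ be the union of the $E_n$ over the integers
$n\in[n_i,n_{i+1})$. Put $\beta=b/q$ if $i=I_t-1$ and $\beta=b$ otherwise, so
that $\beta^{K/2}=b^{K/2}w_i$. Every integer $n$ of the block satisfies
\[
 n\in[n_i,\beta n_i],\qquad f(t/n)\ge f_i,\qquad
 g_{p,\eta}(n)\ge g_{p,\eta}(n_i)\ \text{ for all }p,\eta .
\]
The last inequality is our only use of the assumption on $nf(t/n)$. Take
$\gamma=\min\{1,K/2\}$ and $\lambda=\gamma/\max\{f_i,1\}$. Since
$\lambda f_i\le\gamma$ and $e^\gamma\gamma^{-K/2}=c_K$,
\[
 R_i:=\Big(\frac{\beta\kappa}\lambda\Big)^{K/2}
 e^{-(1-\lambda)f_i-g_{p,\eta}(n_i)}
 \le c_K(b\kappa)^{K/2}\,w_i\,e^{-g_{p,\eta}(n_i)-f_i}\max\{f_i,1\}^{K/2}.
\]
By a union bound over $i$, it suffices to prove the following two estimates, one
for each entry of the minimum in $C^\star$. Both use Lemma~\ref{lem:mixture} with
$k=n_i$.

\paragraph{Without a covering: $\Pr(A_i)\le(1-\eta)^{-K/2}R_i$ for $\eta<1$.}
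Suppose that $E_n$ holds for some $n$ in the block. A cone contains its apex, so
by \eqref{eq:outside} we may apply Lemma~\ref{lem:shift} to $\theta=\tn$, with
both parameters equal to $1$. By \eqref{eq:top},
\[
 n\B(\tn,\ts)=\ell_n(\tn)=n\B(\tn,\theta^\circ)+\ell_n(\theta^\circ)
 \ge f_i+g_{1,1}(n_i)=:x .
\]
Now apply Lemma~\ref{lem:mixture} with $\theta_0=\ts$, $y=0$, and
$\lambda'=(1-\eta)\lambda$ in place of $\lambda$. Since
$1-\lambda'\ge\max\{1-\lambda,\eta\}$ and $\eta g_{1,1}\ge g_{p,\eta}$, we have
$(1-\lambda')x\ge(1-\lambda)f_i+g_{p,\eta}(n_i)$, and the estimate follows.

\paragraph{With Maillard's constant: $\Pr(A_i)\le C_{p,\eta,K}R_i$.}
We may assume that $C_{p,\eta,K}$ is finite. Fix a minimal covering by cones
$\cC_p(\theta_c)$. On $E_n$, one of them contains $\hat F_n$, by
\eqref{eq:outside}. Lemma~\ref{lem:shift} then shows that the event of
Lemma~\ref{lem:mixture} occurs for the deterministic point
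$\theta_0=\theta_c^\circ$, with $x=f_i$ and $y=g_{p,\eta}(n_i)$. Each of these
$C_{p,\eta,K}$ events has probability at most $R_i$.

\medskip
This proves Theorem~\ref{thm:main}.\hfill$\square$

\section{Upper bounds for logarithmic thresholds}\label{sec:tuning}

\subsection{Proof of Corollary~\ref{cor:one}}

Apply Theorem~\ref{thm:main} to the constant function $f=x$, with $b=4$ and
$q=1$, and discard the terms $n_i\re^2\alpha^2$. It remains to note that
$\sqrt{n_ix}=2^i\sqrt x\ge\sqrt x+i$ and that
$\sum_{i\ge0}e^{-i\chi_\epsilon}\le(1+\chi_\epsilon)/\chi_\epsilon$.
\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:two}}

We use Remark~\ref{rem:nomono} with $b=2$, $p=q=1$ and $\eta=1/2$, so that
$C^\star\le e(4\kappa)^{K/2}$. The symbol $\lesssim$ hides factors that depend
only on $K,\xi,v,V$. With $a_i=2^i\re^2$, we must sum the terms
\[
 s_i=\max\{f_i,1\}^{K/2}\exp\big(-f_i-\alpha^2a_i-\chi\sqrt{a_if_i}\big),
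 \qquad\text{where}\quad\frac T{2a_i}\le\frac t{m_i}\le\frac T{a_i}.
\]
Since $s_i\lesssim a_i^{-4}$, the terms with $a_i>\sqrt T$ have a sum
$\lesssim T^{-2}$, which is small enough.

If $a_i\le\sqrt T$, then $t/m_i\ge T^{1/3}\ge4$. Put $L=\log T$, $z_i=La_i$ and
$h_i=\log(t/m_i)$. We have $h_i\le f_i\le(1+\xi)h_i$ and
$L/3\le h_i\le\log(TL/z_i)\le L(2+|\log z_i|)$. Therefore
\[
 s_i\lesssim\frac{a_i}T\,h_i^{K/2-\xi}e^{-\chi\sqrt{z_i/3}}
 \lesssim\frac{L^{K/2-\xi-1}}T\,z_i(2+|\log z_i|)^{K/2}e^{-\chi\sqrt{z_i/3}}
 \lesssim\frac{L^{K/2-\xi-1}}T\min\{z_i^{1/2},z_i^{-1}\}.
\]
As $z_{i+1}=2z_i$, the sum of these minima is bounded by an absolute constant.
\hfill$\square$

\section*{Conclusion}

Maillard's theorem follows from a deterministic lower bound on a likelihood ratio
and from one maximal inequality. With a projected Gaussian prior, the latter
depends on the convex parameter set only through the condition number $V/v$. Its
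diameter, the shape of its boundary and the position of $\ts$ in it play no role.

\appendix
\section{Technical details on the printed statement}\label{app}

This appendix is not used in the proofs above. For each condition of
Remark~\ref{rem:printed}, we give a counterexample to \eqref{eq:printed} that
satisfies the other three, as well as Maillard's assumptions on $f$.

Take $\nu_0=\mathcal N(0,1)$, $F(x)=sx$, $\ts=0$, $\Theta=\R$, $\rho=1/s$ and
$p=\eta=0.99$. Then $K=1$, $v=V=s^2$, $\re=\epsilon/s$ and $C_{p,\eta,1}=2$.
Whatever the value of $s>0$,
\[
 E_n=\Big\{\frac1n\sum_{j\le n}X_j\le-\epsilon-\sqrt{2f(t/n)/n}\Big\}.
\]
Write $P=\Pr\{\bigcup_{n\le t}E_n\}$. For any constant function $f=x$, the law of
the iterated logarithm shows that $P>3/4$ if we choose first $t$ large and then
$\epsilon$ small. On the other hand, if $f=x$ and $I_t=1$, the right-hand side of
\eqref{eq:printed} is at most $C_{\rm M}\sqrt x\,e^{-x}$.

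\paragraph{(i) Small thresholds.}
Let $s=q=\epsilon=1$, $t=b=2$ and $f=x\downarrow0$. The bound tends to $0$,
whereas $P\ge\Pr\{X_1\le-2\}$ for $x\le1/2$.

\paragraph{(ii) Small $q$.}
Let $s=1$, $b=2$ and $q=2/t$, so that $I_t=1$ and $C_{\rm M}$ is an absolute
constant. Choose $f=x\ge1$ with $C_{\rm M}\sqrt x\,e^{-x}<3/4$, and then $t$ and
$\epsilon$ with $P>3/4$.

\paragraph{(iii) Large $v$.}
Let $f=1$, fix $t$ and $\epsilon$ with $P>3/4$, and take $q=1$ and $b=t$, so that
$I_t=1$. As $s\to\infty$, $P$ does not change and $C_{\rm M}\to2$. Since
$2/e<3/4$, the bound fails for large $s$.

\paragraph{(iv) Non-integer $b$.}
Let $s=q=1$, $t=2$, $b=3/2$, $f(x)=Ax/2$ and $\epsilon=2\sqrt A$, with
$A\to\infty$. The sum in \eqref{eq:printed} has two terms, with exponents
\[
 -\big(0.99^2(2+2\sqrt2)+2\big)A\qquad\text{and}\qquad
 -\big(0.99^2(3+2\sqrt2)+\tfrac12\big)A,
\]
so the bound is $O(e^{-6A})$. However,
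$P\ge\Pr\{X_1\le-(2+\sqrt2)\sqrt A\}=e^{-(3+2\sqrt2+o(1))A}$, and $3+2\sqrt2<6$.

\end{document}
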